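# Inhomogeneous Polynomial Optimization with a Fixed Number of Nonconvex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a polynomial of degree $d\ge2$ in $n$ variables subject to $k$ quadratic equations or inequalities, where $d$ and $k$ are fixed. The constraints may be indefinite and inhomogeneous, and no regularity condition is imposed. Whenever the feasible set is nonempty and the objective is bounded on it, a deterministic polynomial-time algorithm returns an exactly feasible point, with real algebraic coordinates, whose relative approximation ratio is $\Omega\big((\log n/n)^{(d-2)/2}\big)$. This is the order of the best published polynomial-time ratio for the Euclidean ball. The algorithm also decides whether the objective is bounded, or vanishes identically, on the feasible set. The proof rests on a geometric theorem: every point of an intersection of $k$ real quadrics lies in a bounded dilate of a computable ellipsoid that lifts to the intersection, with a bound depending only on $k$. Both restrictions on the constraints are needed. If their number is unbounded, or if one of them is cubic, no positive relative ratio is attainable in polynomial time unless $P=NP$.

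**Keywords:** polynomial optimization, approximation algorithm, nonconvex quadratic constraints, intersection of quadrics, self-concordant barrier.

**Mathematics Subject Classification:** 90C26, 90C59, 68W25, 14P10.

## 1 Introduction

This paper concerns the polynomial optimization model
$$(G)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in S,$$
in which $p$ is an inhomogeneous polynomial of fixed degree $d$ and $S\subseteq\mathbb R^n$ is described by polynomial constraints. We ask for which descriptions of $S$ one can find, in polynomial time, a feasible point whose quality guarantee is independent of the numerical data.

Many models have a high-degree objective and only a few constraints, which are quadratic but not convex. In portfolio selection with higher moments (cf. [2]), one may prescribe the budget, the mean and the variance, and maximize the skewness:
$$\max\ \sum_{i,j,l}\varsigma_{ijl}x_ix_jx_l\quad\text{s.t.}\quad \sum_i x_i=1,\quad \mu^Tx=\mu_0,\quad x^T\Sigma x=\sigma_0^2 .$$
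Orthogonal low-rank tensor approximation maximizes a polynomial over the matrices $X$ with $X^TX=I$ and a small number of columns. Trust-region subproblems with two ellipsoids, a hollow region or an indefinite constraint take the same form once the quadratic model is replaced by a higher-order one. Such feasible sets can be disconnected, singular and of empty interior.

He, Li and Zhang [12] obtained the relative ratio $\Omega(n^{-(d-2)/2})$ for $(G)$ over the Euclidean ball, building on their work on forms [11]. So [18] improved the underlying multilinear bound, which gives $\Omega((\log n/n)^{(d-2)/2})$. To our knowledge this remains the best published polynomial-time ratio; see [19] for a recent account, and [6, 14] for tradeoffs with running time. The results of [12] also cover intersections of co-centered ellipsoids, and sets lying between two given concentric homothetic ellipsoids. The latter sets need not be convex. They must, however, contain the inner ellipsoid, and the ratio depends on the dilation between the two. This does not apply to any equality-constrained example above.

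For a fixed number of arbitrary quadratic constraints, the known results concern feasibility and *quadratic* objectives. Barvinok [4] decided homogeneous feasibility in polynomial time. Grigoriev and Pasechnik [10] computed sample points of sets defined over a quadratic map, and Bienstock [7] solved the quadratic problem to arbitrary accuracy. These methods exploit the fact that the optimality conditions are linear in $x$ once the few multipliers are fixed, which is false for a general cubic objective. Semidefinite relaxation does not fill the gap: with several indefinite constraints its ratio depends on the data even when $d=2$ [13]. We know of no earlier data-independent ratio for $d\ge3$ on this class of sets.

We prove that, for fixed $d$ and $k$, the ratio known for the ball is attainable under $k$ arbitrary quadratic constraints, provided the problem is feasible and $p$ is bounded on $S$ (Theorem 3.3). More generally, the values of the $k$ quadratic functions may be required to lie in any given semialgebraic subset of $\mathbb R^k$. Neither the bound on the number of constraints nor the bound on their degree can be dropped unless $P=NP$ (Proposition 3.1).

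The idea is visible on the unit sphere. Given a point $x^*$ of the sphere, take a unit vector $f\perp x^*$. Each $y\perp f$ in the unit ball lifts to the two feasible points $y\pm\sqrt{1-\|y\|^2}\,f$. The average of $p$ over these points is a polynomial of degree at most $d$ in $y$, and it equals $p(x^*)$ at $y=x^*$. So the sphere reduces to a ball. Our main technical result, Theorem 3.6, gives such a lifting at every point of every intersection of $k$ quadrics, with a loss depending only on $k$. The difficulty is that the quadrics may have many unrelated scales, so the right ellipsoid depends on the point. We select it by a fixed-point argument in a cone of multipliers. The resulting algorithm is of theoretical interest, since the exponent of its running time grows rapidly with $k$.

Section 2 sets up the model and the tools. Section 3 presents the algorithm and derives its guarantee from the lifting theorem, which is proved in Section 4. Section 5 records consequences.

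## 2 Notations, Models, and Tools

Let $q=(q_1,\dots,q_k):\mathbb R^n\to\mathbb R^k$ be a *quadratic map*, that is, each $q_i$ has degree at most two. We write $Q$ for its homogeneous quadratic part and $B$ for the associated symmetric bilinear map, so that
$$q(x+u)=q(x)+Dq(x)u+Q(u),\qquad Q(u)=B(u,u).$$
Vectors $u,u'$ are *$Q$-orthogonal* if $B(u,u')=0$. For $\theta\in\mathbb R^k$ we write $\theta\cdot q=\sum_i\theta_iq_i$. A *fiber* is a level set of $q$. The orthogonal projector onto a subspace $V$ is $P_V$.

Our model is
$$(F)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid q(x)\in Z\}.$$
Here $p$ has degree at most $d$, and $Z\subseteq\mathbb R^k$ is given by a Boolean combination of polynomial equations and inequalities in dense encoding. All coefficients are rational, and $N$ denotes the bit length of the input. The integers $d\ge2$ and $k$ are fixed, and $O(\cdot)$ and $\Omega(\cdot)$ may hide any dependence on them. Let $v_{\max}(F)$ and $v_{\min}(F)$ be the supremum and the infimum of $p$ on $S$.

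**Definition 2.1** *Suppose $S\neq\emptyset$ and $p$ is bounded on $S$. A point $x\in S$ has relative approximation ratio $\tau$ if*
$$p(x)-v_{\min}(F)\ \ge\ \tau\,\big(v_{\max}(F)-v_{\min}(F)\big).$$

Since $S$ may have no rational point, solutions are returned as vectors of real algebraic numbers.

### 2.1 Explicit objects

Fix an integer $1\le b\le n$. Split $\{1,\dots,n+1\}$ into at most $2n/b$ blocks of size at most $b$. Let $\mathcal N$ consist of the vectors of norm at most one that are supported in one block and whose entries are multiples of $1/(4\lceil\sqrt b\,\rceil)$. A volume comparison gives $|\mathcal N|\le 2^{O(b)}n$. Normalizing the heaviest block of a vector $w$ and rounding toward zero shows that
$$\max_{h\in\mathcal N}h^Tw\ \ge\ \tfrac12\sqrt{b/n}\,\|w\|\qquad(w\in\mathbb R^{n+1}).\tag{1}$$
Block nets of this kind are standard; see [8]. For a positive definite matrix $H$, put $\|z\|_H=\sqrt{z^THz}$. Let $U(H)$ be the upper triangular matrix with positive diagonal such that $U(H)^THU(H)=I$.

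**Definition 2.2** *A real tensor, with all modes of dimension at most $n+1$, has level at most $\ell$ if it is produced by at most $\ell$ steps of the following kinds.*

1. *Write down an arbitrary real number, a coefficient tensor of $p$ or of some $q_i$, a coordinate vector, or a possibly rectangular diagonal matrix $\operatorname{diag}(1,\dots,1,0,\dots,0)$.*
2. *Take a sum or a tensor product of earlier results, or permute or contract the indices of one.*
3. *Take the Moore–Penrose inverse of an earlier matrix.*
4. *Form $U(H)h$, where $H$ is an earlier positive definite matrix of order $n+1$ and $h\in\mathcal N$.*

We call an object *explicit* if its level is bounded by a function of $d$ and $k$. When a statement takes explicit objects as hypotheses, the bound in its conclusion may also depend on their levels. A polynomial map is explicit if its coefficients are. An affine subspace is explicit if one of its points and the projector onto its direction are.

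The real numbers in step 1 are unrestricted and may depend on an unknown optimal solution. Only their number is bounded, which will let the algorithm search over all of them. We use four facts.

- **(E1)** A nonempty solution set of an explicit linear system is explicit, by step 3. So is the minimizer of an explicit quadratic function that is strictly convex on an explicit affine subspace.
- **(E2)** Every vector of an explicit subspace of bounded dimension is explicit, being a combination of boundedly many columns of the projector.
- **(E3)** Let $A$ be explicit with direction $V$, and let $W\subseteq V$ be explicit of bounded codimension in $V$. Then $x+W$ is explicit for *every* $x\in A$, by (E2) applied to $V\cap W^\perp$.
- **(E4)** If an explicit quadratic form has boundedly many negative eigenvalues on an explicit subspace $V$, then the span of its nonnegative eigenvectors in $V$ is explicit. Indeed, the negative eigenvalues can be written down in step 1.

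### 2.2 Quoted results

For a fixed number of real variables, quantifier elimination and the computation of sample points of semialgebraic sets take time polynomial in the length of the formula and in the degrees [5, Chapters 13 and 14]. We need two further theorems.

**Theorem 2.3** (Bárány [3]) *If $v\in\mathbb R^k$ lies in the convex cone generated by each of $k$ nonempty sets, then it lies in the cone generated by $k$ vectors, one from each set.*

**Theorem 2.4** (Nesterov and Nemirovskii [17, Chapter 2]) *Every closed pointed convex cone $\mathcal D\subseteq\mathbb R^k$ with nonempty interior has a logarithmically homogeneous self-concordant barrier $\Phi$ with parameter $1\le\nu\le C_0k$, where $C_0$ is absolute. In particular $\Phi$ is smooth and convex, has positive definite Hessian, and tends to infinity at the boundary. Put $v(\theta)=-\nabla\Phi(\theta)$. Let $\|\cdot\|_\theta$ be the norm given by $\nabla^2\Phi(\theta)$, and $\|\cdot\|_\theta^*$ its dual. For $\theta\in\operatorname{int}\mathcal D$:*

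- **(B1)** *$\theta+\varphi\in\mathcal D$ whenever $\|\varphi\|_\theta\le1$.*
- **(B2)** *$\theta\cdot v(\theta)=\nu$ and $\|v(\theta)\|_\theta^*=\sqrt\nu$. For $\lambda>0$, $v(\lambda\theta)=v(\theta)/\lambda$ and $\|\cdot\|^*_{\lambda\theta}=\lambda\|\cdot\|^*_\theta$.*
- **(B3)** *$\|\varphi\|_\theta\le \varphi\cdot v(\theta)$ for every $\varphi\in\mathcal D$.*

## 3 Polynomial Optimization with Few Quadratic Constraints

Problem $(F)$ includes the ball. Hence it is NP-hard for $d\ge3$, and for $d\ge 4$ it admits no positive absolute ratio unless $P=NP$ [12, Proposition 3.1]. We first check that the constraint class cannot be enlarged in either natural direction.

**Proposition 3.1** *Unless $P=NP$, no polynomial-time algorithm attains a positive relative ratio in either of the following settings, even if the objective is linear, the feasible set is compact and a feasible point is supplied:*

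1. *an unbounded number of constraints of degree at most two;*
2. *two quadratic constraints and one cubic constraint.*

*Proof.* In both cases we maximize a scalar $s$ subject to $s^2\le s$ and further homogeneous constraints on $(x,s)$. For part 1, these are $x_i^2=s^2$ for all $i$ and $a^Tx=0$, where $a$ is an instance of the partition problem. For part 2, they are $\|x\|^2\le s^2$ and $g(x)\ge\gamma s^3$, where $g$ is a cubic form. Deciding whether $\max_{\|x\|\le1}g(x)\ge\gamma$ is NP-hard [16].

The origin is feasible and the minimum is $0$. The maximum is $1$ for a yes-instance and $0$ otherwise. So a point with positive relative ratio has $s>0$ exactly for the yes-instances. $\square$

Our scheme for $(F)$ has four parts.

*Step 1:* Cover all explicit points by a short list of rational maps with a bounded number of parameters.

*Step 2:* Show that every fiber of a quadratic map contains an explicit point.

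*Step 3:* Lift an explicit ellipsoid to the fiber through any given point.

*Step 4:* Approximate the averaged objective on this ellipsoid by an explicit point.

Only Step 1 is computed. The other steps show that the listed maps reach good feasible points. Below, $\ell=\ell(d,k)$ is the level bound supplied by Proposition 3.7.

**Algorithm 3.2**

*Input:* an instance of $(F)$ and an integer $1\le b\le n$.

1. By Lemma 3.4, list rational maps $\psi$ whose values include all vectors of $\mathbb R^n$ of level at most $\ell$.
2. For each $\psi$, compute $T_\psi=\{p(\psi(t))\mid\psi(t)\text{ is defined and lies in }S\}\subseteq\mathbb R$. Let $T$ be the union of these sets.
3. If $T=\emptyset$, report that $S$ is empty. If $T$ is unbounded, report that $p$ is not bounded on $S$.
4. Otherwise compute $\psi$ and $t$ with $\psi(t)\in S$ and $p(\psi(t))\ge\frac12(\inf T+\sup T)$.

*Output:* the feasible point $\psi(t)$.

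**Theorem 3.3** *Fix $d\ge2$ and $k$. Algorithm 3.2 is deterministic and runs in time $2^{O(b)}N^{O(1)}$. It decides whether $S$ is nonempty and whether $p$ is bounded on $S$. If both hold, it returns a point of $S$ with relative approximation ratio*
$$\tau_F:=c(d,k)\,(b/n)^{\frac{d-2}{2}},$$
*where $c(d,k)>0$ depends only on $d$ and $k$. For $b=\lceil\log_2(n+1)\rceil$, the time is polynomial and $\tau_F=\Omega\big((\log n/n)^{(d-2)/2}\big)$.*

### 3.1 Listing the explicit points

**Lemma 3.4** *For fixed $\ell$, one can list in time $2^{O(b)}N^{O(1)}$ rational maps over $\mathbb Q$ whose values at real parameters include all tensors of level at most $\ell$. Each map has at most $2\ell$ parameters and degree $2^{O(b)}n^{O(1)}$.*

*Proof.* We follow the steps of Definition 2.2, branching over the discrete choices and keeping a common denominator for each result. An arbitrary real number is a new parameter. The operations of step 2 are polynomial.

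For step 3, branch over the rank $r$ of the matrix $M$. Let $c_j$ be the $j$-th elementary symmetric function of the eigenvalues of $M^TM$, a polynomial in the entries of $M$. Then $c_r\ne0$ and
$$M^+=c_r^{-1}\sum_{j=0}^{r-1}(-1)^jc_{r-1-j}(M^TM)^jM^T$$
by the Cayley–Hamilton theorem [9].

For step 4, let $g_j$ be the last column of the inverse of the leading $j\times j$ block of $H$, padded with zeros. Put $a_j=g_j^THg_j>0$. The $j$-th column of $U(H)$ is $g_j/\sqrt{a_j}$. We need only the columns indexed by the block $J$ supporting $h$, and we encode their square roots by two parameters, using a primitive element. For $\sigma\in\{\pm1\}^J$ put $r_\sigma=\sum_{j\in J}\sigma_j\lambda^j\sqrt{a_j}$, and define
$$R(\xi)=\prod_\sigma(\xi-r_\sigma),\qquad R_j(\xi)=\sum_\sigma\sigma_j\sqrt{a_j}\prod_{\sigma'\ne\sigma}(\xi-r_{\sigma'}).$$
These expressions are unchanged when any square root changes sign, so they are polynomials in $\xi$, $\lambda$ and the $a_j$. For all but finitely many $\lambda$, the $r_\sigma$ are distinct. Then $\sqrt{a_j}=R_j(\xi)/R'(\xi)$ for every $j\in J$ at $\xi=r_{(1,\dots,1)}$. We take $\xi$ and $\lambda$ as new parameters. To compute $R$ and $R_j$, substitute the rational functions $a_j$ first, and expand in the $2^{|J|}$ squarefree products of the square roots.

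Each step increases the degrees, coefficient lengths and number of branches polynomially in their previous values, in $n$ and in $2^b$. Arithmetic and determinants for polynomials in a fixed number of variables take polynomial time. The number of steps is fixed, so the lemma follows. $\square$

### 3.2 An explicit point in every fiber

We use the following observation repeatedly. Suppose that $\theta\ne0$ and that $\theta\cdot q$ is constant on an affine subspace $A'$. Then we can *delete* a component $q_i$ with $\theta_i\neq0$. This changes neither the fibers inside $A'$ nor the span of the quadratic parts on the direction of $A'$.

The next lemma is a version of the critical point argument of [4, 10].

**Lemma 3.5** *Let $A$ be an explicit affine subspace, and let $q$ be any explicit quadratic map with a bounded number of components. For every $x\in A$ there is an explicit $x'\in A$ with $q(x')=q(x)$.*

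*Proof.* Append the component $\|x\|^2$, so that the fiber through $x$ in $A$ is compact. We argue by induction on the number of components, under this compactness assumption. If $A$ is a point we are done, and this must be so when no components remain.

Otherwise let $V$ be the direction of $A$, and choose $i$ with $P_Ve_i\ne0$. Let $\hat x$ maximize the $i$-th coordinate on the fiber. By the Fritz John conditions there is $(\lambda,\theta)\ne0$ with $P_V(\nabla(\theta\cdot q)(\hat x)-\lambda e_i)=0$. Necessarily $\theta\ne0$. The affine subspace
$$A'=\{y\in A\mid P_V(\nabla(\theta\cdot q)(y)-\lambda e_i)=0,\ y_i=\hat x_i\}$$
is explicit and contains $\hat x$. The derivative of $\theta\cdot q$ along $A'$ vanishes. Delete a component and apply the induction hypothesis to $\hat x$ and $A'$. $\square$

### 3.3 Lifting an ellipsoid to a fiber

**Theorem 3.6** *Let $q:\mathbb R^n\to\mathbb R^k$ be a quadratic map, and let $x^*\in\mathbb R^n$. There are an integer $0\le m\le k+1$ and the following explicit objects:*

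- *an affine map $y:\mathbb R^{n+1}\to\mathbb R^n$ and a positive definite matrix $H$ of order $n+1$;*
- *vectors $f_1,\dots,f_m\in\mathbb R^n$;*
- *polynomials $t_1,\dots,t_m$ of degree at most two on $\mathbb R^{n+1}$.*

*They satisfy:*

1. *$q\big(y(z)+\sum_ls_lf_l\big)=q(x^*)$ whenever $s_l^2=t_l(z)$ for all $l$.*
2. *$t_l(z)\ge0$ for all $l$ whenever $\|z\|_H\le1$.*
3. *There is $z^*$ with $y(z^*)=x^*$, $t_1(z^*)=\dots=t_m(z^*)=0$ and $\|z^*\|_H\le C_k$, where $C_k$ depends only on $k$.*

Thus the whole unit ellipsoid lifts to the fiber, with every choice of signs. The point $z^*$ need not be explicit, and it may lie outside the unit ellipsoid. The proof is in Section 4.

### 3.4 Returning a solution

**Proposition 3.7** *There are $\ell(d,k)$ and $c(d,k)>0$ with the following property. For every $x^*\in\mathbb R^n$ and $p_0\in\mathbb R$, some vector $x$ of level at most $\ell(d,k)$ satisfies*
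$$q(x)=q(x^*),\qquad |p(x)-p_0|\ \ge\ 2\tau_F\,|p(x^*)-p_0|.$$

*Proof.* Take the objects of Theorem 3.6 and define
$$\Pi(z)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}p\Big(y(z)+\sum_l\sigma_l\sqrt{t_l(z)}\,f_l\Big)-p_0 .\tag{2}$$
Odd powers of each square root cancel, and $\deg t_l\le2$. Hence $\Pi$ is an explicit polynomial of degree at most $d$. Moreover $\Pi(z^*)=p(x^*)-p_0$.

Write $\Pi(z)=\sum_{j=0}^d\Pi_j(z,\dots,z)$ with $\Pi_j$ symmetric and $j$-linear. Let $\|\Pi_j\|$ be its multilinear norm with respect to $\|\cdot\|_H$. We may assume $C_k\ge1$. Then for some $j$,
$$\|\Pi_j\|\ \ge\ \frac{|p(x^*)-p_0|}{(d+1)C_k^d}.\tag{3}$$

We claim that there are explicit $h_1,\dots,h_j$ of $H$-norm at most one with
$$|\Pi_j(h_1,\dots,h_j)|\ \ge\ \Big(\tfrac12\sqrt{b/n}\Big)^{d-2}\|\Pi_j\|.\tag{4}$$
For $j=0$ there is nothing to choose. For $j=1$, apply Lemma 3.5 to the map $z\mapsto(\|z\|_H^2,\Pi_1(z))$ at a maximizer.

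For $j\ge2$, start from a maximizing tuple. Replace its first $j-2$ entries, one at a time, by vectors $h_i\in U(H)\mathcal N$. By (1), each replacement retains a fraction $\frac12\sqrt{b/n}$ of the value. The remaining symmetric bilinear form is explicit, and its norm is attained in absolute value at a pair $(z,z)$. Lemma 3.5, applied to $z\mapsto(\|z\|_H^2,\Pi_j(h_1,\dots,h_{j-2},z,z))$, gives an explicit such $z$. Taking $h_{j-1}=h_j=z$ proves (4).

The coefficient of $\alpha_1\cdots\alpha_j$ in $\Pi(\sum_i\alpha_ih_i)$ is $j!\,\Pi_j(h_1,\dots,h_j)$. All norms on the polynomials of degree at most $d$ in $j$ variables are equivalent. So for some $\alpha\in[0,1/d]^j$, the explicit point $z=\sum_i\alpha_ih_i$ satisfies
$$|\Pi(z)|\ge c_d\,|\Pi_j(h_1,\dots,h_j)|,\qquad\|z\|_H\le1,$$
with $c_d>0$ depending only on $d$.

At this $z$, all points in the average (2) are real, explicit and in the fiber of $x^*$. One of them has $|p(x)-p_0|\ge|\Pi(z)|$. Together with (3) and (4), this proves the proposition. $\square$

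*Proof of Theorem 3.3.* Each map $\psi$ has a bounded number of parameters. Quantifier elimination therefore describes $T_\psi$ as a union of points and intervals with algebraic endpoints within the stated time. Step 4 of the algorithm is a sample point computation in a bounded number of variables. Such a point exists even when $\sup T$ is not attained.

The set $S$ is a union of fibers, and $T\subseteq p(S)$. By Proposition 3.7, $T$ is empty only if $S$ is, and otherwise
$$\sup_{\beta\in T}|\beta-p_0|\ \ge\ 2\tau_F\sup_{x\in S}|p(x)-p_0|\qquad(p_0\in\mathbb R).\tag{5}$$
Thus $T$ is bounded exactly when $p$ is bounded on $S$. In that case take $p_0=\frac12(\inf T+\sup T)$. The output $x$ satisfies
$$p(x)-v_{\min}(F)\ \ge\ p_0-\inf T\ =\ \sup_{\beta\in T}|\beta-p_0|\ \ge\ \tau_F\big(v_{\max}(F)-v_{\min}(F)\big).\qquad\square$$

## 4 Proof of the Lifting Theorem

Fix $x^*$. Append the component $\|x\|^2$ to $q$, which only shrinks the fiber. We work in an explicit affine subspace $A\ni x^*$ with direction $V$, initially $A=\mathbb R^n$. We maintain the property
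$$\theta_0\cdot Q\ \text{ is positive definite on }V\text{ for some }\theta_0.\tag{6}$$
In this section $k$ denotes the current number of components, and $C$ denotes constants depending only on $k$. Put $L=Dq(x^*)|_V$ and $r=4k^3$. Define the closed cone
$$\mathcal D_0=\{\theta\in\mathbb R^k\mid\theta\cdot Q\text{ has at most }r\text{ negative eigenvalues on }V\}.$$

### 4.1 Removing degenerate constraints

We shrink $A$ and delete a component in each of two cases.

*Case 1: $L(V)\ne\mathbb R^k$.* Take $\theta\ne0$ with $\theta\cdot L=0$. The explicit affine subspace $\{y\in A\mid P_V\nabla(\theta\cdot q)(y)=0\}$ contains $x^*$, and $\theta\cdot q$ is constant on it.

*Case 2: the convex hull of the unit vectors of $\mathcal D_0$ contains $0$.* By Carathéodory's theorem, there is a nonzero $\theta\in\mathcal D_0$ such that $-\theta$ is a sum of at most $k$ elements of $\mathcal D_0$. The number of negative eigenvalues is subadditive. Hence $\theta\cdot Q$ has rank at most $(k+1)r$ on $V$.

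Along the kernel of this form, $\theta\cdot q$ is affine, with the same slope at every point of $A$. Let $W$ be the subspace of the kernel on which that slope vanishes. It is explicit and of bounded codimension in $V$. By (E3), $x^*+W$ is explicit, and $\theta\cdot q$ is constant on it.

Both reductions preserve (6), and they can occur only a bounded number of times. If we reach $V=\{0\}$, then $x^*$ is explicit. Theorem 3.6 then holds with $y\equiv x^*$, $m=0$ and $H=I$. By (6), this is the situation if no components remain.

We may now assume that $V\neq\{0\}$ and that neither case applies. Then $L$ is onto, and $\mathcal D:=\operatorname{conv}\mathcal D_0$ is a closed pointed cone with $\theta_0$ in its interior. For each $\theta\in\mathcal D$, the form $\theta\cdot Q$ has at most $kr$ negative eigenvalues on $V$. Let $\Lambda$ be the dual cone of $\mathcal D$, and equip $\mathcal D$ with the barrier of Theorem 2.4.

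### 4.2 Correcting vectors and bounded subspaces

The first lemma shows that values in $\Lambda$ survive any small number of linear conditions. It resembles the use of Tverberg's theorem for joint numerical ranges in [15]. For the role of the negative index in the topology of intersections of quadrics, see [1].

**Lemma 4.1** *If $v\in\Lambda$ and $W\subseteq V$ has codimension at most $3k^3$ in $V$, then $Q(f)=v$ for some $f\in W$.*

*Proof.* Let $W'\subseteq V$ have codimension at most $r$. The convex cone generated by $Q(W')$ is closed, by (6). Its dual consists of the $\theta$ with $\theta\cdot Q\ge0$ on $W'$, and so is contained in $\mathcal D_0$. Hence this cone contains $\Lambda$. In particular $v$ lies in the cone generated by the values of $Q$ at $k$ vectors of $W'$.

Choose $k$ such vectors in $W$, pass to the subspace $Q$-orthogonal to them, and repeat until there are $k$ groups. Each passage adds at most $k^2$ to the codimension, which therefore stays at most $r$. By Theorem 2.3, $v=\sum_j\lambda_jQ(w_j)$ with $\lambda_j\ge0$ and $w_j$ from the $j$-th group. Take $f=\sum_j\sqrt{\lambda_j}\,w_j$. $\square$

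**Lemma 4.2** *For every $\theta\in\operatorname{int}\mathcal D$ there is an explicit subspace of bounded codimension in $V$ on which $\|Q(\eta)\|^*_\theta\le\sqrt k\ \theta\cdot Q(\eta)$.*

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be orthonormal for $\|\cdot\|_\theta$. By (B1), each form $(\theta\pm\varphi_l)\cdot Q$ has at most $kr$ negative eigenvalues on $V$. Intersect the $2k$ subspaces given by (E4). On the intersection, $|\varphi_l\cdot Q|\le\theta\cdot Q$ for every $l$. $\square$

### 4.3 Choosing the scale

We need one multiplier $\theta$ that serves two purposes. In the norm given by $\theta\cdot Q$, the point $x^*$ must be close to an explicit point. In the same norm, a bounded move from $x^*$ must change $q$, to first order, by $-v(\theta)$. The next lemma achieves both.

**Lemma 4.3** *There are $\theta\in\operatorname{int}\mathcal D$, explicit subspaces $V_2\subseteq V_1$ of bounded codimension in $V$, an explicit vector $u_1\in V$ that is $Q$-orthogonal to $V_1$, and a vector $w\in V_1$, such that the following hold.*

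1. *$|\eta|:=\sqrt{\theta\cdot Q(\eta)}$ is a norm on $V_1$, and $\|Q(\eta)\|_\theta^*\le2\sqrt k\,|\eta|^2$ there.*
2. *$|\theta\cdot L\eta|\le\nu|\eta|$ for all $\eta\in V_2$.*
3. *$L(u_1+w)=-v(\theta)$, $\ |w|\le1$ and $\|Q(u_1)\|^*_\theta\le1$.*

*Proof.* In this proof, $K,K_1,K_2$ may depend on the instance. They do not enter the conclusion.

*Setup.* Choose $v_0\in\operatorname{int}\Lambda$ and let $D=\{\theta\in\mathcal D\mid\theta\cdot v_0=1\}$, a compact convex set. Scale $\theta_0$ to lie in $D$. Since $L$ is onto, some combination $u_0$ of $k$ columns of $P_V$ satisfies $Lu_0=-v_0$. This vector is explicit.

By (B1), the unit balls of $\|\cdot\|_\theta$ are uniformly bounded for $\theta\in D\cap\operatorname{int}\mathcal D$. Hence there is $K>0$ with $\|Q(u_0)\|^*_\theta\le K^2$ for all such $\theta$.

For a large number $M>\Phi(\theta_0)$, let $D_M=\{\theta\in D\mid\Phi(\theta)\le M\}$. This is a compact convex subset of $\operatorname{int}\mathcal D$. Tile the affine hull of $D$ by a fine grid of cubes, and keep the cubes meeting $D_M$. For a vertex $a$ of a kept cube, take the subspace of Lemma 4.2 at $a$. Let $V_a$ be its part that is $Q$-orthogonal to $u_0$.

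Choose the grid so fine that all these vertices lie in $D_{M+1}$, and that
$$\|\cdot\|^*_\theta\le\tfrac43\|\cdot\|^*_a,\qquad\|\theta-a\|_a\le\frac1{3\sqrt k}$$
whenever $\theta$ lies in a kept cube with vertex $a$. For such $\theta$ we have $\theta\cdot Q\ge\frac23\,a\cdot Q$ on $V_a$, and therefore
$$\|Q(\eta)\|_\theta^*\le2\sqrt k\ \theta\cdot Q(\eta)\qquad(\eta\in V_a).\tag{7}$$
By (6) and (7), $\theta\cdot Q$ is positive definite on $V_a$.

Let $V_a'$ be the intersection of the $V_{a'}$ over the vertices $a'$ sharing a kept cube with $a$, including $a$ itself. There are at most $3^{k-1}$ of them. So $V_a'$ is explicit and of bounded codimension, *however fine the grid is*.

*A continuous map.* Let $\chi_a$ be the piecewise multilinear partition of unity of the grid. Call $a$ *active* at $\theta\in D_M$ if $\chi_a(\theta)>0$. All active vertices belong to one kept cube. For active $a$, let $(s_a,w_a)$ solve
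$$\min\ K^2s^2+\theta\cdot Q(w)\quad\text{s.t.}\quad(s,w)\in\mathbb R\times V_a',\quad-\theta\cdot L(su_0+w)=\nu .\tag{8}$$
Write $R_a^2$ for the optimal value. The pair $(\nu,0)$ is feasible, so $0<R_a\le\nu K$. The solution is unique and continuous in $\theta$ on the kept cubes at $a$. Hence
$$g(\theta)=-\sum_a\chi_a(\theta)\,L(s_au_0+w_a)$$
is continuous on $D_M$, and $\theta\cdot g(\theta)=\nu=\theta\cdot v(\theta)$.

Put $\rho(\theta)=\theta_0\cdot v(\theta)$. By (B3) and (7),
$$\theta_0\cdot Q(w_a)\le\|\theta_0\|_\theta\,\|Q(w_a)\|_\theta^*\le2\sqrt k\,\nu^2K^2\rho(\theta).$$
Also $|s_a|\le\nu$. Since $\theta_0\cdot Q$ is positive definite on $V$, it follows that
$$\theta_0\cdot g(\theta)\le K_1\big(1+\sqrt{\rho(\theta)}\big),\tag{9}$$
with $K_1$ independent of $M$ and of the grid.

*A fixed point.* Apply Brouwer's theorem to the map sending $\theta$ to the Euclidean projection of $\theta+v(\theta)-g(\theta)$ onto $D_M$. At a fixed point $\theta$,
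$$(v(\theta)-g(\theta))\cdot\theta'\ \le\ (v(\theta)-g(\theta))\cdot\theta=0\qquad(\theta'\in D_M).\tag{10}$$
Taking $\theta'=\theta_0$ and using (9) gives $\rho(\theta)\le K_2$, again independently of $M$ and of the grid. By convexity,
$$\Phi(\theta)\le\Phi(\theta_0)+v(\theta)\cdot(\theta_0-\theta)\le\Phi(\theta_0)+K_2 .$$
Choose $M>\Phi(\theta_0)+K_2$ at the outset. Then $\theta$ is interior to $D_M$ relative to the hyperplane $\{\theta'\mid\theta'\cdot v_0=1\}$. So the linear function in (10) vanishes on this hyperplane, which spans $\mathbb R^k$. We conclude that $g(\theta)=v(\theta)$.

*Rescaling.* Let $a^*$ be an active vertex with the largest $R_a$. Put $R=R_{a^*}$, $V_1=V_{a^*}$ and $V_2=V'_{a^*}$. Every active $a$ has $V_a'\subseteq V_1$. By convexity, the pair $(\bar s,\bar w)=\sum_a\chi_a(\theta)(s_a,w_a)$ therefore satisfies
$$\bar w\in V_1,\qquad K^2\bar s^2+\theta\cdot Q(\bar w)\le R^2,\qquad L(\bar su_0+\bar w)=-v(\theta).$$
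Optimality in (8) at $a^*$ gives $|\theta\cdot L\eta|\le(\nu/R)\sqrt{\theta\cdot Q(\eta)}$ on $V_2$.

Now replace $\theta$ by $R^2\theta$, and set $u_1=\bar su_0/R^2$ and $w=\bar w/R^2$. By (B2), inequality (7) is unchanged and gives part 1. The bound on $V_2$ becomes part 2, and the last display gives part 3. $\square$

### 4.4 Assembling the lifting

Take the objects of Lemma 4.3, and put $u=u_1+w$ and $v=v(\theta)$. Part 1 of the lemma gives $\|B(\eta,\eta')\|^*_\theta\le2\sqrt k\,|\eta|\,|\eta'|$ on $V_1$.

*A basis of values.* Choose a basis $\epsilon_1,\dots,\epsilon_k$, orthonormal for $\|\cdot\|_\theta^*$, with $v=\sqrt{\nu/k}\sum_l\epsilon_l$. By (B3), each $v+\epsilon_l/2$ lies in $\Lambda$. The matrix of these vectors in this basis is $\frac12I$ plus a positive semidefinite matrix. Their sum is $\kappa v$, where $\kappa=k+\frac12\sqrt{k/\nu}$.

Thus $v_l=(v+\epsilon_l/2)/\kappa$ is a basis contained in $\Lambda$, with $\sum_lv_l=v$. Its dual basis $\varphi_1,\dots,\varphi_k$ satisfies
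$$\varphi_l\cdot v=1,\qquad\|\varphi_l\|_\theta\le2\kappa.\tag{11}$$

*The vectors $f_l$.* By Lemmas 4.1 and 3.5, we can choose successively explicit, mutually $Q$-orthogonal vectors $f_{l,j}\in V$ with $Q(f_{l,j})=v_l$, for $1\le l\le k$ and $1\le j\le2k+1$. The orthogonality conditions number at most $k^2(2k+1)\le3k^3$.

For each $l$, choose a unit vector $\alpha\in\mathbb R^{2k+1}$ so that $f_l=\sum_j\alpha_jf_{l,j}$ satisfies the $2k$ linear equations $Lf_l=0$ and $B(u,f_l)=0$. The $f_l$ are explicit and mutually $Q$-orthogonal, and $Q(f_l)=v_l$.

*The affine map.* Let $y_1$ minimize $\theta\cdot q$ on $x^*+V_2$. It is explicit by (E3) and (E1). With $\xi=x^*-y_1$ we have $2|\xi|^2=\theta\cdot L\xi\le\nu|\xi|$, so $|\xi|\le\nu/2$. Define
$$W=\{\eta\in V_2\mid Dq(y_1)\eta=0,\ B(f_l,\eta)=0\text{ for all }l\},$$
an explicit subspace of bounded codimension in $V$. For $\eta\in W$ we have $L\eta=2B(\xi,\eta)$, and hence
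$$\|L\eta\|^*_\theta\le C|\eta|.\tag{12}$$

In the norm $|\cdot|$, let $y_0$ be the point of $x^*+W$ nearest to $y_1$, and let $w'$ be the point of $w+W$ nearest to $0$. Both are explicit by (E3) and (E1). Moreover $|x^*-y_0|\le\nu/2$ and $|w-w'|\le1$. For $z=(\beta,\zeta)\in\mathbb R\times\mathbb R^n$, define
$$y(z)=y_0+\beta(u_1+w')+P_W\zeta,\qquad t_l(z)=\varphi_l\cdot\big(q(x^*)-q(y(z))\big),$$
$$\|z\|_H^2=\beta^2+|P_W\zeta|^2+\|\zeta-P_W\zeta\|^2 .$$
All these objects are explicit. We can also write
$$y(z)=x^*+\beta u+\eta,\qquad\eta=(y_0-x^*)+\beta(w'-w)+P_W\zeta\in W.\tag{13}$$

*Property 1.* By (13), $Dq(y(z))f_l=Lf_l+2B(\beta u+\eta,f_l)=0$. Therefore
$$q\Big(y(z)+\sum_ls_lf_l\Big)=q(y(z))+\sum_ls_l^2v_l,$$
and this equals $q(x^*)$ when $s_l^2=t_l(z)$ for all $l$. These points lie in $A$, so the components deleted in Section 4.1 also take their values at $x^*$.

*Properties 2 and 3.* The point $z^*=(0,x^*-y_0)$ has $y(z^*)=x^*$, $t_l(z^*)=0$ and $\|z^*\|_H\le C$. By (11) and (13),
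$$t_l(z)=\beta-\varphi_l\cdot\big(L\eta+\beta^2Q(u_1)+Q(\beta w+\eta)\big).$$
Lemma 4.3 and (12) then give
$$|t_l(z)-\beta|\le C\big(\beta^2+|\eta|+|\eta|^2\big),\qquad|t_l(z)|\le C\big(1+\|z\|_H^2\big).\tag{14}$$

Choose $\beta_0\in(0,1]$, depending only on $k$, with $C\beta_0\le\frac12$. At $z_1=(\beta_0,\ x^*-y_0+\beta_0(w-w'))$ we have $\eta=0$. So $t_l(z_1)\ge\beta_0/2$ for all $l$, and $\|z_1\|_H\le C$. Apply Lemma 3.5 to the map $z\mapsto(t_1(z),\dots,t_k(z),\|z\|_H^2)$. It gives an *explicit* point $z_0$ with the same two properties.

The $t_l$ are quadratic, so the second bound in (14) also bounds their Lipschitz constants on the unit $H$-ball around $z_0$. Hence all $t_l$ are nonnegative on an $H$-ball around $z_0$ whose radius depends only on $k$. Translate $z_0$ to the origin, and rescale $H$ to make this the unit ball. The norm of $z^*$ remains bounded in terms of $k$. This completes the proof of Theorem 3.6. $\square$

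## 5 Consequences

Taking $p_0=0$ in (5) also gives guarantees that are not relative.

**Corollary 5.1** *Fix $d\ge2$ and $k$, and let $S$ and $p$ be as in $(F)$.*

1. *One can decide in polynomial time whether $p$ vanishes identically on $S$.*
2. *If $S\neq\emptyset$ and $p$ is bounded on $S$, one can find in polynomial time a point $x\in S$ with*
$$|p(x)|\ge\Omega\big((\log n/n)^{(d-2)/2}\big)\,\sup_S|p| .$$
*If $p\ge0$ on $S$, this is an absolute approximation ratio for $(F)$.*
3. *If $S\neq\emptyset$ and $p$ is bounded on $S$, a constant relative ratio is attainable in time $2^{O(n)}N^{O(1)}$.*

*Proof.* By (5), $p$ vanishes on $S$ exactly when $T\subseteq\{0\}$. For part 2, return a listed feasible point with $|p(x)|\ge\frac12\sup_{\beta\in T}|\beta|$. For part 3, take $b=n$ in Theorem 3.3. $\square$

Part 1 tests membership, in any fixed degree, in the real radical of an ideal generated by a fixed number of quadrics. The results also apply when arbitrarily many rational linear equations are added to $(F)$, since these can be eliminated first.

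Because $(F)$ contains the ball, any improvement of the exponent $(d-2)/2$ in Theorem 3.3 would also improve it for the ball. Our proof uses the particular net (1), and we have not shown that an arbitrary algorithm for the ball transfers to $(F)$. That question is open, as is whether the running time can be reduced to $N^{O(k)}$ for fixed $d$, with the implied constant independent of $k$.
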